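# Spectral Concentration Determines the Error of Private Kernel Mean Embeddings for Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) kernel mean embedding (KME) is an element of a reproducing kernel Hilbert space (RKHS) that summarizes a sensitive dataset. We determine its worst-case RKHS error under approximate DP for every continuous isotropic kernel on $\mathbb R^d$, $d\ge3$, that vanishes at infinity. Let $\Omega(W)$ be the largest spectral mass in a band of frequencies whose endpoints have ratio $W$. Take $n$ records, $1/n\le\epsilon\le1$ and sufficiently small $\delta$. If $n\epsilon\ge\sqrt d$, the minimax squared error is $(1+\Omega(2)\sqrt d)/(n\epsilon)$, up to powers of $\log(n/\delta)$. If $n\epsilon\le\sqrt d$, it is $\Omega(\sqrt d/(n\epsilon))$ with leading constant one, up to explicit remainders that are small when no octave carries much mass and $n\epsilon$ exceeds a power of $\log(n/\delta)$. Consequently, mixtures of Gaussian kernels over a range of bandwidths growing with $d$ have sample complexity $d^{\,b+o(1)}$ at fixed accuracy, for any prescribed $b\in(0,1/2)$. The lower bounds apply to all DP mechanisms. The matching mechanism uses private multiscale landmarks, and for $n\epsilon>\sqrt d$ it needs a dictionary of size exponential in $d$.

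## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about any one record. The KME is an attractive statistic to publish, because one RKHS element supports two-sample testing, synthetic data generation and the estimation of all RKHS averages. These uses call for accuracy in the RKHS norm.

Lee et al. (2024) release a KME by choosing Nyström landmarks with DP $K$-means and perturbing the projected mean. Their Theorem 6 bounds the error by a Nyström term plus a noise term. They observe that earlier methods deteriorate in high dimension and that the choice of kernel affects what can be done privately, but they give no lower bound. This leaves open how far any mechanism can improve on theirs, and which property of the kernel sets the limit.

We answer both questions for isotropic kernels. A cluster of radius $t$ can be located privately only to within about $wt$, where $w=\sqrt d/(n\epsilon)$. When $w>1$, the part of its embedding at length scales between $t$ and $wt$ is therefore lost. An adversary can put this window wherever the kernel has the most spectral mass. We prove that this loss is unavoidable and that, up to remainder terms, no dataset forces a larger one.

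### 1.1 Related Works

**DP KME.** Balog et al. (2018) introduced the problem and proved consistency and convergence rates for two mechanisms. Harder et al. (2021) perturb random-feature embeddings. Ding et al. (2026) treat Gaussian, polynomial and Matérn kernels on a cube, and record a lower bound $c_k/(n\epsilon)$ on the error for the Gaussian kernel. Hall et al. (2013), Wagner et al. (2023) and Lee et al. (2025) release functions whose accuracy is measured pointwise or by prediction risk. Those guarantees can be dimension-free, but they do not control the RKHS norm. Without privacy, Tolstikhin et al. (2017) establish the dimension-free minimax rate $n^{-1/2}$.

**DP mean estimation and clustering.** The factor $\sqrt d$ is familiar from fingerprinting (Bun et al., 2014; Dwork et al., 2015), and our lower bound builds on the score-based form of that method (Cai et al., 2021). Our upper bound uses the projection mechanism of Nikolov et al. (2013); see also Błasiok et al. (2019). For one Gaussian kernel on a bounded set, that mechanism already gives squared error $\sqrt d/(n\epsilon)$ up to logarithms. Its bound depends on the size of the domain and does not improve when the kernel is spread over many scales. Projecting at random, hashing to a grid and averaging within cells is a standard device in private clustering (Nissim et al., 2016; Ghazi et al., 2020), which we also use.

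### 1.2 Main Contributions

**Lower bounds for all mechanisms.** We write the band-limited feature map as the divergence of a vector field of small norm. Integration by parts then gives a fingerprinting inequality directly in the RKHS. It covers many scales at once and retains the leading constant.

**A matching mechanism.** We select landmarks that serve all cluster sizes and all relevant scales within one privacy budget, with no bound on the data. The mechanism recovers each record's low frequencies from its nearest landmark.

**Dependence on the kernel.** Table 1 lists consequences. The first two rows are the worst and best behavior possible in our class, up to logarithms.

Table 1: Minimax squared error on $\mathbb R^d$, under the assumptions of Sections 2 and 4.

| Kernel | Squared error | Precision |
|---|---|---|
| Fixed mixture of Gaussians | $\min\{1,\sqrt d/(n\epsilon)\}$ | up to powers of $\log(n/\delta)$ |
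| Any with $\Omega(2)\le d^{-1/2}$ | $1/(n\epsilon)$ | up to powers of $\log(n/\delta)$ |
| Gaussian bandwidths log-uniform on $[1,d^a]$, with $n\epsilon=d^b$ and $0<b<1/2$ | $\min\{1,(1/2-b)/a\}$ | exact limit as $d\to\infty$ |

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Differential Privacy

A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\mathbb P(\mathcal A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record.

**Proposition 1** (Dwork and Roth, 2014; Geng et al., 2020)**.** *Let $\epsilon\le1$ and $\delta\le1/2$.*

1. *Adding $N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $\sigma\ge C\Delta\sqrt{\log(1/\delta)}/\epsilon$.*
2. *Adding independent truncated Laplace noise, bounded by $C\log(1/\delta)/\epsilon$, to the counts of a histogram is $(\epsilon,\delta)$-DP.*
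3. *Privacy parameters add under adaptive composition.*
4. *For datasets differing in $g$ records, the DP inequality holds with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.*

### 2.2 Isotropic Kernels and Spectral Concentration

Let $k$ be a continuous positive definite kernel on $\mathbb R^d$ that depends only on $\|x-y\|$, has $k(x,x)=1$, and vanishes at infinity. By Bochner's theorem,
$$k(x,y)=\int e^{i\langle\xi,x-y\rangle}\,d\Pi(\xi)$$
for a rotation-invariant probability measure $\Pi$ with no atoms. We identify the RKHS $\mathcal H_k$ with the functions $f\in L^2(\Pi;\mathbb C)$ satisfying $f(-\xi)=\overline{f(\xi)}$. The inner product is $\mathrm{Re}\int f\bar g\,d\Pi$ and the feature map is $\phi(x)=e^{i\langle\cdot,x\rangle}$.

The *scale* of a frequency $\xi$ is $s=\sqrt d/\|\xi\|$. Let $\nu$ be the law of $s$ under $\Pi$. Multiplication by the indicator of a set of scales maps $\mathcal H_k$ into itself.

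**Definition 2.1.** The *spectral concentration function* is
$$\Omega(W)=\sup_{t>0}\nu([t,Wt]),\qquad W\ge1.$$
We write $\omega=\Omega(2)$.

Thus $\Omega$ is Lévy's concentration function of the log-frequency. Rescaling the bandwidth of $k$ leaves it unchanged.

### 2.3 Problem Formulation

For $D=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let $\mu_D=\frac1n\sum_i\phi(x_i)$. The minimax error $\mathcal E$ is defined by
$$\mathcal E^2=\inf_{\mathcal A}\sup_D\ \mathbb E\|\mathcal A(D)-\mu_D\|^2_{\mathcal H_k},$$
where $\mathcal A$ ranges over $(\epsilon,\delta)$-DP mechanisms with values in $\mathcal H_k$. Throughout, we assume
$$d\ge3,\qquad n\ge2,\qquad 1/n\le\epsilon\le1,\qquad 0<\delta\le1/(100n),$$
and we put
$$N=n\epsilon,\qquad w=\sqrt d/N,\qquad L=\log(n/\delta).$$

## 3 Main Results

All proofs are in the Appendix.

### 3.1 Lower Bounds

**Theorem 1.** *For every kernel as in Section 2.2:*

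1. $\mathcal E^2\ge c\,\big(1/N+\omega\min\{1,w\}\big)$.
2. *If $w\ge1$ and $\delta\le\epsilon/\sqrt d$, then $\mathcal E^2\ge\Omega(w)-18\omega$.*

Under the conditions of part 2, the two parts together also give $\mathcal E^2\ge c\,\Omega(w)$.

### 3.2 DP Multiscale Landmarks

Algorithm 1 looks for clusters at $n-1$ public radii. Each record searches these radii by bisection, so it takes part in only polylogarithmically many releases. Set
$$J=\lceil\log_2n\rceil,\quad K=6J^3,\quad\epsilon_0=\frac\epsilon{2K},\quad\delta_0=\frac\delta{4K},\quad\tau=\lceil CL/\epsilon_0\rceil,\quad q=\lceil CL\rceil .$$

---
**Algorithm 1** DP multiscale landmarks

**Input:** data $D$ and public radii $0<\bar r_1\le\dots\le\bar r_{n-1}$.
**Output:** a finite set $Z\subset\mathbb R^d$.

1. Set $Z=\{0\}$. Draw a $q\times d$ matrix $G$ with independent $N(0,1/q)$ entries. Let $h_l$ be the least power of two with $h_l\ge8q\bar r_l$, and let $\Delta_l=2\sqrt q\,h_l$.
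2. For each $m\in\{4\tau,8\tau,16\tau,\dots\}$ with $m\le n/2$, run steps 3 and 4 independently $3J$ times.
3. Draw $y$ uniformly from $[0,h_{n-1}]^q$. A *cell of level $l$* is the preimage under $x\mapsto Gx+y$ of a half-open cube of the grid $h_l\mathbb Z^q$, labeled by $l$. Give every record the interval $I=\{1,\dots,n-1\}$.
4. Perform $J$ rounds of the following.
   - Each record with $I\ne\emptyset$ reports its cell at the median level $l$ of its interval.
   - Add $(\epsilon_0,\delta_0)$-DP noise bounded by $\tau$ to the counts. Mark the cells whose noisy count is at least $m$.
   - For each marked cell of level $l$, add to $Z$ the mean of the records reporting it plus $N(0,\sigma^2I)$ noise, where $\sigma=C\Delta_l\sqrt L/(\epsilon_0m)$.
   - A record whose cell was marked keeps the part of $I$ below $l$. Every other record keeps the part above $l$.
5. **Return** $Z$.

---

Let $r_{ij}$ be the distance from $x_i$ to its $j$th nearest record, counting $x_i$ itself. For $r\ge0$, let $r^+$ be the least public radius that is at least $r$, or $\infty$ if there is none.

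**Theorem 2.** *Algorithm 1 is $(\epsilon/2,\delta/2)$-DP and returns at most $nK+1$ points. There is $\Lambda=CL^6$ such that, with probability at least $1-3/n$,*
$$\mathrm{dist}(x_i,Z)\le\Lambda\Big(1+\frac{\sqrt d}{\epsilon j}\Big)r_{ij}^+\qquad\text{for all $i$ and all } 8\tau\le j\le n.\tag{1}$$

### 3.3 DP Kernel Mean Embedding

Given $Z$, let $z(x)$ be a landmark nearest to $x$. Let $\rho(x)$ be $\|x-z(x)\|$ rounded up to an integer power of two, with $\rho(x)=0$ if $x\in Z$. For a power of two $B\ge1$, write $\phi=\psi+\chi+\lambda$, where, with $z=z(x)$ and $\rho=\rho(x)$,
$$
\begin{aligned}
\psi(x)&=\phi(z)\,\mathbf 1\{s>\rho\},\\
\chi(x)&=\phi(x)\,\mathbf 1\{\rho/B<s\le\rho\}+(\phi(x)-\phi(z))\,\mathbf 1\{s>\rho\},\\
\lambda(x)&=\phi(x)\,\mathbf 1\{s\le\rho/B\}.
\end{aligned}
$$
Bars denote averages over the records. The term $\psi$ takes essentially only polynomially many values, and $\chi$ has small norm when $\omega$ is small. We discard $\lambda$. Define the quantiles $t_l=\inf\{t:\nu((0,t])\ge l/n\}$ for $1\le l<n$.

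---
**Algorithm 2** DP KME for isotropic kernels

**Input:** data $D$ and kernel $k$.
**Output:** $\widetilde\mu\in\mathcal H_k$.

1. If $w\ge1$, set $\bar r_l=t_l$ and $B=1$. Otherwise set $\bar r_l=nt_l$ and let $B$ be the least power of two exceeding $4\Lambda n^2$.
2. Obtain $Z$ from Algorithm 1.
3. Estimate $\bar\psi$ by $\widetilde\psi$, using the projection mechanism of Lemma 3.
4. If $w\ge1$, **return** $\widetilde\psi$. Otherwise estimate $\bar\chi$ by $\widetilde\chi$ in the same way and **return** $\widetilde\psi+\widetilde\chi$.

---

**Theorem 3.** *Algorithm 2 is $(\epsilon,\delta)$-DP. For every dataset,*
$$
\big(\mathbb E\|\widetilde\mu-\mu_D\|^2\big)^{1/2}\le\sqrt{\Omega(w)}+C\sqrt{\omega\log L}+\frac{CL^2}{\sqrt N}\qquad\text{if }w\ge1,
$$
$$
\mathbb E\|\widetilde\mu-\mu_D\|^2\le C\,\frac{L^4+L^2\omega\sqrt d}{N}\qquad\text{if }w<1.
$$

*Remarks.* For $w\le1$, Theorems 1 and 3 give $\mathcal E^2\asymp(1+\omega\sqrt d)/N$ within a factor $CL^4$. For $w\ge1$ and $\delta\le\epsilon/\sqrt d$, they give
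$$\big|\mathcal E-\sqrt{\Omega(w)}\big|\le C\sqrt{\omega\log L}+CL^2/\sqrt N.\tag{2}$$

## 4 Examples

A *mixture of Gaussians* is a kernel $\mathbb E_h\exp(-\|x-y\|^2/(2h^2))$ with a random bandwidth $h\in(0,\infty)$. The Gaussian, Laplace, Matérn and rational quadratic kernels have this form.

**Corollary 1.**

1. *Fix the law of $h$. Then $\mathcal E^2\asymp\min\{1,\sqrt d/N\}$, up to powers of $L$ and a constant depending only on that law.*
2. *For any kernel with $\omega\le d^{-1/2}$, we have $c/N\le\mathcal E^2\le CL^4/N$.*
3. *Fix $a>0$ and $0<b<1/2$. Let $\log h$ be uniform on $[0,a\log d]$, and take $\epsilon=1$, $\delta=1/d$ and $n=\lceil d^b\rceil$. Then*
$$\lim_{d\to\infty}\mathcal E^2=\min\Big\{1,\frac{1/2-b}{a}\Big\}.$$

In part 3, fix a target error $\alpha\in(0,1)$ with $a\alpha^2<1/2$. The error crosses $\alpha$ at $n=d^{\,1/2-a\alpha^2+o(1)}$, so every exponent in $(0,1/2)$ occurs.

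## 5 Discussion, Limitations, and Future Work

The noise term in Theorem 6 of Lee et al. (2024) decays as $1/(n\epsilon)$. Theorem 1 shows that no choice of landmarks, and no other mechanism, makes the total error decay at that rate on $\mathbb R^d$. For a fixed mixture of Gaussians, the limit is $d^{1/4}/\sqrt{n\epsilon}$. Spreading the kernel over more scales reduces the dimension-dependent part of the error, and can remove it.

Our results concern worst-case data on $\mathbb R^d$. The lower bounds also hold on $[0,1]^d$ in the limit of small bandwidth (Section 6.2). They need not hold on a cube with fixed bandwidth as $n\to\infty$.

For $w\ge1$, Algorithm 2 projects onto the convex hull of polynomially many filtered kernel functions. For $w<1$, its dictionary is exponential in $d$, so that bound is a statistical one. We have not optimized the logarithmic factors. Kernels that are not isotropic, and dimensions $d\le2$, remain open.

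## 6 Appendix

### 6.1 Elementary estimates

Splitting intervals gives
$$\Omega(WW')\le\Omega(W)+\Omega(W'),\qquad\Omega(W)\le\omega(1+\log_2W).\tag{3}$$
Summing over octaves gives, for every $t>0$,
$$\int_{s\le t}\frac st\,d\nu\le2\omega,\qquad\int_{s\ge t}\frac{t^2}{s^2}\,d\nu\le2\omega.\tag{4}$$

**Lemma 1.** *For every Borel set $S$ of scales and all $x,y$, with $r=\|x-y\|$,*
$$|\langle\phi(x)\mathbf 1_S,\phi(y)\rangle|\le\int_S\min\{1,s/r\}\,d\nu,\qquad\|(\phi(x)-\phi(y))\mathbf 1_S\|^2\le\int_S\frac{r^2}{s^2}\,d\nu .$$

*Proof.* Let $U$ be uniform on the unit sphere, and let $g(u)=\mathbb E\cos(u\sqrt d\,U_1)$. By rotation invariance, the inner product equals $\int_Sg(r/s)\,d\nu$. Since $\mathbb EU_1^2=1/d$, we have $1-g(u)\le u^2/2$, which proves the second bound.

For $d\ge3$ the density of $U_1$ is unimodal, with maximum $\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\le\sqrt d/2$. Its total variation is therefore at most $\sqrt d$. Integration by parts gives $|g(u)|\le1/u$, which proves the first bound. ∎

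### 6.2 Proof of Theorem 1

Fix a DP mechanism, and denote its output by $f$. Since $|\mu_D(\xi)|\le1$, projecting each value $f(\xi)$ onto the unit disc preserves privacy and does not increase the error. We may therefore assume $|f|\le1$.

**The prior.** Split the indices into $M\le n$ groups of sizes $n_j\in\{\lfloor n/M\rfloor,\lceil n/M\rceil\}$. Put $p_j=n_j/n\le2/M$ and $P=\sum_jp_j^2\ge1/M$. Draw independent $\theta_j\sim N(0,T^2I)$ and $\zeta_i\sim N(0,I)$. For $i$ in group $j$, set
$$x_i=\theta_j+\sigma\zeta_i.$$
Let $R^2=\mathbb E\|f-\mu_D\|^2\le4$. It suffices to bound $R$ from below.

We let $T\to\infty$ with everything else fixed. All $o(1)$ terms are uniform over mechanisms. If $\theta\sim N(0,T^2I)$ is independent of a function $h$ with $|h|\le1$, then
$$\mathbb E\Big|\int h\,e^{i\langle\xi,\theta\rangle}d\Pi\Big|^2\le\iint e^{-T^2\|\xi-\xi'\|^2/2}\,d\Pi\,d\Pi=o(1),\tag{5}$$
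because $\Pi$ has no atoms. In particular, cross terms between different groups are $o(1)$.

Fix a band $S=[t,Wt]$ with $\beta=\nu(S)$, and take $\sigma=t/\sqrt d$. Put $u_\theta=\phi(\theta)\mathbf 1_S$ and $u=\sum_jp_ju_{\theta_j}$. Since $\sigma^2\|\xi\|^2=t^2/s^2$, equation (5) gives
$$
\begin{gathered}
\mathbb E\|u\|^2=P\beta+o(1),\qquad\mathbb E\|\mu_D\mathbf 1_S\|^2\le P\beta+o(1),\\
\mathbb E\langle\mu_D,u\rangle=P\int_Se^{-t^2/(2s^2)}d\nu+o(1).
\end{gathered}\tag{6}
$$

**A divergence representation.** For $1\le a\le d$, define
$$v_{\theta,a}=-i\,\xi_a\|\xi\|^{-2}u_\theta,\qquad\text{so that}\qquad\sum_a\partial_{\theta_a}v_{\theta,a}=u_\theta .$$
Let $V_j(f)=(\langle f,v_{\theta_j,a}\rangle)_{a\le d}\in\mathbb R^d$. For a unit vector $e$, the bounds $|f|\le1$ and $\mathbb E|U_1|\le d^{-1/2}$ give
$$|\langle V_j(f),e\rangle|\le\int_S\frac{|\langle\xi,e\rangle|}{\|\xi\|^2}\,d\Pi\le V_*:=\frac1d\int_Ss\,d\nu .\tag{7}$$

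**Lemma 2.** $\displaystyle\ \mathbb E\langle f,u_{\theta_j}\rangle\le\frac{2n_j}\sigma\Big(\epsilon\,\mathbb E\|V_j(f)\|+\delta\sqrt d\,V_*\Big)+o(1).$

*Proof.* Given $(D,f)$, the vector $\theta_j$ is Gaussian. The gradient of its log-density is $-\theta_j/T^2+\sigma^{-1}\sum_i\zeta_i$, where $i$ ranges over group $j$. As a function of $\theta_j$, the field $V_j(f)$ is smooth with bounded derivatives, and its divergence is $\langle f,u_{\theta_j}\rangle$. Integration by parts gives
$$\mathbb E\langle f,u_{\theta_j}\rangle=\frac{\mathbb E\langle V_j(f),\theta_j\rangle}{T^2}+\frac1\sigma\sum_i\mathbb EY_i,\qquad Y_i=-\langle V_j(f),\zeta_i\rangle .$$
The first term is at most $V_*\sqrt d/T=o(1)$.

Let $f'$ be the output after $\zeta_i$ is replaced by an independent copy, and let $Y_i'=-\langle V_j(f'),\zeta_i\rangle$. Condition on all centers and noise vectors. The two datasets are then neighbors, and $|Y_i|,|Y_i'|\le V_*\|\zeta_i\|$. Apply the DP inequality to the tails of the positive and negative parts, integrate, and use $e^\epsilon-1\le2\epsilon$. After averaging over the conditioning, this gives
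$$\mathbb EY_i\le\mathbb EY_i'+2\epsilon\,\mathbb E|Y_i'|+2\delta V_*\sqrt d .$$
The pair $(f',\theta_j)$ is independent of $\zeta_i$ and has the law of $(f,\theta_j)$. Hence $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\mathbb E\|V_j(f)\|$. ∎

**Part 2.** Take $M=1$ and $W=w$. Lemma 2, (7), the assumption $\delta\sqrt d\le\epsilon$, and (4) give
$$\mathbb E\langle f,u\rangle\le\frac{4NV_*}{\sigma}+o(1)=4\int_S\frac s{wt}\,d\nu+o(1)\le8\omega+o(1).$$
By (6) and (4),
$$\mathbb E\langle\mu_D,u\rangle\ge\beta-\int_S\frac{t^2}{2s^2}\,d\nu-o(1)\ge\beta-\omega-o(1).$$
Now use $\|f-\mu_D\|^2\ge2\langle\mu_D-f,u\rangle-\|u\|^2$. It yields $R^2\ge\beta-18\omega-o(1)$. Taking the supremum over $t$ proves part 2.

**Part 1, the term $1/N$.** Use the prior with $\sigma=0$ and $M=\lceil N\rceil$. Then $n_j\le2/\epsilon$ and $\mu_D=\sum_jp_j\phi(\theta_j)$. Let $f^{(j)}$ be the output after $\theta_j$ is resampled. Group privacy and (5) give
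$$\mathbb E|\langle f,\phi(\theta_j)\rangle|\le e^2\,\mathbb E|\langle f^{(j)},\phi(\theta_j)\rangle|+e^2n_j\delta=e^2n_j\delta+o(1).$$
Consequently,
$$R^2\ge\mathbb E\|\mu_D\|^2-2\,\mathbb E\langle f,\mu_D\rangle\ge P(1-2e^2n\delta)-o(1)\ge0.4/N-o(1).$$

**Part 1, the term $\omega\min\{1,w\}$.** Take $W=2$, choose $t$ with $\beta\ge\omega/2$, and let $M=\lceil80/w\rceil$. If $M>n$, then $w<80/n\le80/N$ and the preceding bound suffices. Assume $M\le n$, and write $A^2=P\beta$.

Let $\Gamma$ be the Gram matrix of the $Md$ vectors $v_{\theta_j,a}$. By rotation invariance, its diagonal blocks equal $d^{-2}\int_Ss^2d\nu\cdot I$. Its other entries tend to zero in $L^2$ by (5). Therefore
$$\mathbb E\|\Gamma\|_{op}\le4t^2\beta/d^2+o(1).$$
We also have $\sum_j\|V_j(f)\|^2\le\|\Gamma\|_{op}\|f\mathbf 1_S\|^2$, and (6) gives $(\mathbb E\|f\mathbf 1_S\|^2)^{1/2}\le A+R+o(1)$. Two applications of Cauchy–Schwarz yield
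$$\sum_jp_j^2\,\mathbb E\|V_j(f)\|\le\frac{2\sqrt P}M\cdot\frac{2t\sqrt\beta}d\,(A+R)+o(1).$$
Insert this and $V_*\le2t\beta/d$ into Lemma 2:
$$\mathbb E\langle f,u\rangle\le\frac{8}{Mw}A(A+R)+4n\delta A^2+o(1)\le0.1A(A+R)+0.04A^2+o(1).$$
On the other hand, (6) gives
$$0.6A^2-o(1)\le\mathbb E\langle\mu_D,u\rangle\le RA+\mathbb E\langle f,u\rangle+o(1).$$
Hence $R\ge0.4A-o(1)$. Finally, $A^2\ge\omega/(2M)\ge\omega\min\{1,w\}/162$. ∎

**Bounded domains.** Fix $T$ large. A mechanism on a large cube extends to $\mathbb R^d$ by clipping each record to the cube. Under the prior, the resulting $R^2$ exceeds the mechanism's worst-case squared error on the cube by at most four times the probability that some record is clipped. This probability vanishes as the cube grows. Rescaling gives the assertion about $[0,1]^d$ in Section 5.

### 6.3 Proof of Theorem 2

**Privacy.** Fix neighbors $D,D'$. By the Johnson–Lindenstrauss lemma, with probability at least $1-\delta/4$ the matrix $G$ preserves all distances within $D\cup D'$ up to a factor of two. Fix such a $G$. Any two of these records in a common cell of level $l$ are then at distance at most $\Delta_l$.

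Given the previous outputs, each record's report depends only on that record. Each marking step is therefore $(\epsilon_0,\delta_0)$-DP. A cell without reports is never marked, since $m>\tau$.

A cell marked under either dataset has at least $m-\tau-1\ge m/2$ reports under both. Changing one record affects the means of at most two marked cells, and moves a mean of level $l$ by at most $2\Delta_l/m$. After each mean is divided by its $\Delta_l$, the vector of means has sensitivity at most $4/m$. Its release thus satisfies the $(\epsilon_0,\delta_0)$ inequality for this pair of datasets.

There are at most $K$ releases. Composition, together with the failure probability of $G$, gives $(\epsilon/2,\delta/2)$-DP. Each release adds at most $n$ landmarks.

**The search succeeds.** We claim that if a cell $Q$ of level $l$ contains at least $2m$ records, then some cell contained in $Q$, of level at most $l$, is marked. The grids are nested. We show that until such a cell is marked, all records in $Q$ hold the same interval and that interval contains $l$. Let $l'$ be its median.

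- If $l'\ge l$, these records all report one cell, which is marked. Either $l'=l$ and we are done, or they all keep the levels below $l'$.
- If $l'<l$, they report subcells of $Q$. Either one of these is marked and we are done, or they all keep the levels above $l'$.

All intervals are empty after $J$ rounds, so the claim follows.

**Accuracy.** Suppose that $G$ preserves the distances in $D$ within a factor of two. Fix $i$ and $m$ with $r^+_{i,2m}=\bar r_l<\infty$. The images of the $2m$ records nearest to $x_i$ lie in a cube of side $4\bar r_l$. The shifted grid cuts this cube with probability at most $4q\bar r_l/h_l\le1/2$. With $3J$ repetitions, a union bound shows that with probability at least $1-1/n$ every pair $(i,m)$ has an uncut repetition.

In that repetition, the claim provides a marked cell whose mean is within $\Delta_l\le CL^{3/2}\bar r_l$ of $x_i$. With probability at least $1-1/n$, every Gaussian noise vector has norm at most $C\sqrt{dL}$ times its parameter $\sigma$. Therefore
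$$\mathrm{dist}(x_i,Z)\le CL^{3/2}\,\bar r_l\Big(1+\frac{L\sqrt d}{\epsilon_0m}\Big).$$
Given $j\ge8\tau$, choose the threshold $m\in(j/4,j/2]$. Since $r^+_{i,2m}\le r^+_{ij}$ and $\epsilon/\epsilon_0\le CL^3$, we obtain (1). ∎

### 6.4 Proof of Theorem 3

**Lemma 3** (Projection mechanism; Nikolov et al., 2013)**.** *Let $F\subset\mathcal H_k$ be a public set of vectors of norm at most $b$. Suppose it has an $n^{-1/2}$-net $F_0\subset F$ of size at most $e^E$, where $E\ge1$. Then the mean of $n$ elements of $F$ has an $(\epsilon/4,\delta/4)$-DP estimate with mean squared error at most $C(b^2\sqrt{EL}/N+1/n)$.*

*Proof.* Round each element to $F_0$, which moves the mean by at most $n^{-1/2}$. Call the new mean $\mu$. Add isotropic Gaussian noise $\eta$ in the span of $F_0$, with standard deviation $Cb\sqrt L/N$ in each direction. Project the result onto the convex hull of $F_0$. The projection $\hat\mu$ satisfies
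$$\|\hat\mu-\mu\|^2\le\langle\eta,\hat\mu-\mu\rangle\le2\max_{v\in F_0}|\langle\eta,v\rangle| .$$
The right side has expectation at most $Cb^2\sqrt{EL}/N$. ∎

Given $Z$, the sets $F$ used below do not depend on the data. Privacy of Algorithm 2 thus follows from Theorem 2 and composition.

**The term $\psi$.** Take $F=\{\phi(z)\mathbf 1\{s>\rho\}:z\in Z,\ \rho\ge0\}$, for which $b=1$. Two elements with the same $z$ and the same value of $\lfloor n\,\nu((\rho,\infty))\rfloor$ are within $n^{-1/2}$ of each other. Hence $E\le CL$, and
$$\mathbb E\|\widetilde\psi-\bar\psi\|^2\le CL/N.\tag{8}$$

**The term $\chi$.** By Lemma 1 and (4), with $\rho=\rho(x)$,
$$\|\chi(x)\|^2\le\gamma(\rho):=\nu((\rho/B,\rho])+\int_{s>\rho}\frac{\rho^2}{s^2}\,d\nu\le\omega(\log_2B+2).\tag{9}$$

Suppose $w<1$, so that $\log B\le CL$. Let $F$ consist of $0$ and all vectors given by the formula for $\chi$ with $z\in Z$, $\rho\in2^{\mathbb Z}$ and $\|x-z\|\le\rho$. We have $\sum_{\rho\in2^{\mathbb Z}}\gamma(\rho)\le\log_2B+2$. So at most $CnL$ values of $\rho$ have $\gamma(\rho)>1/n$. For every other value, the vectors are within $n^{-1/2}$ of $0$.

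For fixed $(z,\rho)$, Lemma 1 shows that the vector is $(B/\rho)$-Lipschitz in $x$. These vectors therefore have an $n^{-1/2}$-net of size $(3B\sqrt n)^d$. Thus $E\le CdL$ and $b^2\le CL\omega$, giving
$$\mathbb E\|\widetilde\chi-\bar\chi\|^2\le C\big(L^2\omega\sqrt d/N+1/n\big).\tag{10}$$

**The term $\lambda$.** Write $\rho_i=\rho(x_i)$. Apply Lemma 1 to each pair of records, and order the second record by its distance from the first:
$$\|\bar\lambda\|^2\le\frac1{n^2}\sum_{i,j}I_{ij},\qquad I_{ij}=\int_{s\le\rho_i/B}\min\{1,s/r_{ij}\}\,d\nu\le1 .$$
The terms with $j<8\tau$ contribute at most $8\tau/n\le CL^4/N$. Failure of (1) contributes at most $3/n$ to the expectation. For the remaining terms we may assume
$$\rho_i\le W_j\,r_{ij}^+,\qquad W_j=2\Lambda(1+wn/j).$$
Let $t(r)$ be the least quantile $t_l\ge r$, or $\infty$ if there is none. The definition of the quantiles gives
$$\nu([r,t(r)))\le1/n.\tag{11}$$

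*Case $w\ge1$.* Here $B=1$, $r^+=t(r)$ and $W_j\le4\Lambda wn/j$. With $r=r_{ij}$, split the integral into the ranges $s<r$, $r\le s<t(r)$ and $t(r)\le s\le W_jt(r)$. The last range is absent if $t(r)=\infty$. By (4), (11) and (3),
$$I_{ij}\le2\omega+\frac1n+\Omega(W_j)\le\Omega(w)+\frac1n+\omega\Big(3+\log_2\frac{4\Lambda n}j\Big).$$
Since $\frac1n\sum_j\log(n/j)\le1$, it follows that
$$\mathbb E\|\bar\lambda\|^2\le\Omega(w)+C\omega\log L+CL^4/N .$$
The error of the release is $(\widetilde\psi-\bar\psi)-\bar\chi-\bar\lambda$. By (9), $\|\bar\chi\|^2\le2\omega$. Equation (8) and the triangle inequality in $L^2$ now give the first bound.

*Case $w<1$.* Here $r^+=n\,t(r/n)$ and $W_j\le4\Lambda n$. The choice of $B$ ensures $\rho_i/B<t(r_{ij}/n)$. On $s<r_{ij}/n$ the integrand is at most $1/n$, and the rest of the range has mass at most $1/n$ by (11). Thus $I_{ij}\le2/n$ and $\mathbb E\|\bar\lambda\|^2\le CL^4/N$. Combining this with (8) and (10) gives the second bound. ∎

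### 6.5 Proof of Corollary 1

For a mixture of Gaussians, $\xi$ has the law of $\zeta/h$, where $\zeta\sim N(0,I_d)$ is independent of $h$. Hence $\log s=\log h+Y$, with $Y=\log(\sqrt d/\|\zeta\|)$. Uniformly in $d\ge3$, we have $\mathbb E|Y|\le C$ and $\mathbb P(|Y|\le\log2)\ge c$.

For part 1, choose an octave that $h$ occupies with probability $p>0$. Then $\Omega(8)\ge cp$, so $\omega\ge cp$ by (3). Apply Theorem 1 for the lower bound. For the upper bound, use Theorem 3 if $w<1$ and the trivial bound $\mathcal E\le1$ otherwise.

For part 2, the lower bound is Theorem 1, and the upper bound for $w<1$ is Theorem 3. For $w\ge1$, equation (3) gives $\Omega(w)\le2w\omega\le2/N$, and also $\omega\le1/N$. Theorem 3 then applies again.

For part 3, put $\ell=a\log d$. Conditioning on $Y$ gives
$$\frac{\min\{\log W,\ell\}-\mathbb E|Y|}{\ell}\le\Omega(W)\le\frac{\min\{\log W,\ell\}}\ell .$$
Therefore $\Omega(w)\to\min\{1,(1/2-b)/a\}$ and $\omega\le(\log2)/\ell$. Since $L=O(\log d)$, both remainder terms in (2) tend to zero. ∎
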